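\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calI}{\mathcal I}
\newcommand{\mv}[1]{\mathbf{#1}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\ent}{\mathsf{ent}}
\newcommand{\pmb}{}
\renewcommand{\pmb}{\mathsf{pm}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\lwe}{\mathsf{LWE}}
\newcommand{\panda}{\mathsf{PANDA}}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dep}{\rightsquigarrow}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
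\newtheorem{opm}{Question}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{claim}{Claim}

\title{Can Disjunctive Datalog Rules be Evaluated within their Entropic Bound?\\
Not under an Exponential LWE Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abo Khamis, Ngo, and Suciu showed that the worst-case output size of a disjunctive datalog rule is given by its entropic bound. They designed an algorithm, $\panda$, whose runtime matches the larger polymatroid bound, and asked for one that matches the entropic bound.

We show that, under an exponential hardness hypothesis for Learning with Errors (LWE) with large constant moduli, no algorithm comes within any fixed polynomial of the entropic bound. This holds in data complexity, and without functional dependencies or degree constraints. For every $c$ we construct a fixed rule such that every database with relations of size at most $N$ has a model of size at most $N^{1+1/c}$, while under the hypothesis no randomized algorithm computes a model in time $O(N^c)$. The size bound is unconditional. So is the fact that the polymatroid bound of the rule is at least $N^c$.

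The size bound has two ingredients. Cardinality constraints on the subspaces of a vector space force an approximate addition law at some scale. Such a law lets us add values taken from conditionally independent tuples of the join, and this yields a non-Shannon inequality.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We address two questions about disjunctive datalog rules that arise from the work of Abo Khamis, Ngo, and Suciu~\cite{panda}. One concerns algorithms and the other size bounds, and one family of rules answers both.

\subsection{Worst-Case Optimal Algorithms for Disjunctive Datalog Rules}

Let $V$ be a finite set of variables, and let $\calE$ and $\calB$ be families of subsets of $V$, where $\calE$ covers $V$. They define the {\em disjunctive datalog rule}
\begin{equation}
P:\qquad \bigvee_{B\in\calB} T_B(B)\ \leftarrow\ \bigwedge_{F\in\calE} R_F(F).
\label{eqn:rule}
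\end{equation}
The sets $B\in\calB$ are the {\em targets}. Given a database $(R_F)_{F\in\calE}$, a {\em model} is a family of tables $(T_B)_{B\in\calB}$ such that every tuple satisfying the body has its projection in at least one $T_B$. Its size is $\max_B|T_B|$. These rules are the subproblems that $\panda$ solves when it answers a conjunctive query in submodular-width time.

In this paper, all we know about the database is that $|R_F|\le N$ for every $F\in\calE$. Call a set function $h$ {\em edge-dominated} if $h(F)\le 1$ for every $F\in\calE$. Let $\ent(P)$ and $\pmb(P)$ be the maximum of
\[ \min_{B\in\calB}h(B) \]
over edge-dominated almost entropic functions and over edge-dominated polymatroids, respectively (see Section~\ref{sec:background}). Then $N^{\ent(P)}$ is the {\em entropic bound} and $N^{\pmb(P)}$ is the {\em polymatroid bound}. Every database has a model of size at most $N^{\ent(P)}$, and this exponent is optimal~\cite[Thm.~1.5]{panda}. $\panda$ finds a model in time $N+N^{\pmb(P)}$, up to polylogarithmic factors~\cite[Thm.~1.7]{panda}.

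We say that a fixed rule $P$ can be {\em evaluated in time $T(N)$} if some randomized word-RAM algorithm, given $N$ and such a database, halts within $T(N)$ steps and outputs a model with probability at least $2/3$. Any model is acceptable. The algorithm may depend on $P$ in an arbitrary way.

For a full conjunctive query the two bounds coincide with the AGM bound~\cite{AGM}, which is attained by worst-case optimal join algorithms~\cite{NPRR,LFTJ}. For general rules the bounds differ, and the following was left open in~\cite[Sec.~8]{panda}.

\begin{opm}
Can every disjunctive datalog rule be evaluated in time close to $N+N^{\ent(P)}$?
\end{opm}

A natural guess is that the difficulty lies in our limited knowledge of information inequalities: $\panda$ turns a Shannon-type proof of a size bound into an algorithm, and a better algorithm might do the same for other proofs. We give evidence that the obstacle is computational. The evidence comes from the Learning with Errors problem of Regev~\cite{regev}.

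\begin{defn}
Fix a prime $p$ and a distribution $\chi$ on finitely many integers, with rational probabilities. An instance of $\lwe(p,\chi)$ consists of a uniform matrix $\mv G\in\F_p^{2n\times n}$ and a vector $\mv v\in\F_p^{2n}$. Either $\mv v$ is uniform and independent of $\mv G$, or $\mv v=\mv G\mv s+\mv x$ with $\mv s$ uniform and $\mv x\sim\chi^{2n}$. An algorithm {\em solves} the problem if it distinguishes the two cases with advantage $\Omega(1)$ as $n\to\infty$.
\end{defn}

\begin{hyp}[Exponential LWE]
\label{hyp:lwe}
For every $\epsilon>0$ there are infinitely many primes $p$ with the following property. For some $\chi$ supported on $[-p^\epsilon,p^\epsilon]$, no randomized algorithm solves $\lwe(p,\chi)$ in time $O(2^{n/p^{\epsilon}})$.
\end{hyp}

For instance, the hypothesis holds if LWE with errors in $\{0,1\}$ needs time $2^{n/(\log p)^{100}}$ for all large constant primes $p$. Known algorithms are far slower than that. The method of Kirchner and Fouque~\cite{KF}, in the few-sample analysis of Lin and Vasudevan~\cite{LV}, takes time $2^{O(n/\log\log p)}$ even when $p$ is polynomial in $n$. The recent refutations of the Exponential Time Hypothesis~\cite{eth1,eth2} exploit sparsity, and have not given subexponential algorithms for decoding dense random codes; see~\cite{silas}. On the other hand, we do not know how to derive Hypothesis~\ref{hyp:lwe} from worst-case lattice assumptions, because the known reductions need a modulus that grows with $n$.

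\medskip\noindent
\textbf{Answer 1.} Under Hypothesis~\ref{hyp:lwe} the answer is no, even if the runtime may be any fixed polynomial in $N+N^{\ent(P)}$.

\begin{thm}
\label{thm:main}
Assume Hypothesis~\ref{hyp:lwe}. For every integer $c\ge1$ there is a disjunctive datalog rule $P$ such that
\begin{itemize}
\item[(i)] every database whose relations have size at most $N$ has a model of size at most $N^{1+1/c}$, and
\item[(ii)] $P$ cannot be evaluated in time $O(N^c)$.
\end{itemize}
\end{thm}

Cardinality constraints are a special case of degree constraints, so the theorem also answers the question in the generality in which it was asked. The reduction from LWE is given in Section~\ref{sec:reduction}.

\subsection{The Gap between the Entropic and Polymatroid Bounds}

The rule used in~\cite[Sec.~4.3]{panda} to separate the two bounds under identical cardinality constraints is shown there to satisfy $\pmb(P)/\ent(P)\ge 34/33$. A gap of that size would leave $\panda$ within a fixed polynomial of optimal.

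\begin{opm}
Is $\pmb(P)$ bounded by some function of $\ent(P)$?
\end{opm}

\noindent
\textbf{Answer 2.} It is not, and this answer needs no hypothesis.

\begin{thm}
\label{thm:gap}
Let $c\ge1$ and $t\ge24c^2$ be integers, and let $p\ge t$ be a prime. For all sufficiently large $K$, the rule $P=P(c,t,p,K)$ of Definition~\ref{defn:rule} satisfies
\[ \text{(i)}\ \ \ent(P)\le 1+1/c, \qquad\qquad \text{(ii)}\ \ \pmb(P)\ge c. \]
\end{thm}

Part (ii) is proved in Section~\ref{sec:rule}. Part (i) is the main technical result, and takes up Sections~\ref{sec:inequality} and~\ref{sec:entropic}. Table~\ref{tab:summary} shows where the two theorems fit.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Entropic bound & Polymatroid bound\\
\hline\hline
Is it tight? & Yes~\cite{panda} &
\begin{tabular}{c}No~\cite{panda}\\ \textbf{Not up to any polynomial}\\ \textbf{[Thm.~\ref{thm:gap}]}\end{tabular}\\
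\hline
Is it attained by an algorithm? &
\begin{tabular}{c}\textbf{Not up to any polynomial,}\\ \textbf{under Hyp.~\ref{hyp:lwe} [Thm.~\ref{thm:main}]}\end{tabular}
& Yes~\cite{panda,express}\\
\hline
\end{tabular}
\caption{Disjunctive datalog rules under identical cardinality constraints. Bold entries are proved here.}
\label{tab:summary}
\end{table}

\subsection{Small Models that are Hard to Find}

The source of hardness is a counting argument which shows that one of several lists is short, and gives no way to find that list.

\begin{ex}
\label{ex:count}
Fix $\mv A\in\F_p^{n\times 2n}$ and $\mv y_1,\dots,\mv y_t\in\F_p^n$, and cut $[n]$ into $t$ equal segments. Let $\mathcal L_j$ be the list of all vectors $\mv z$ supported on segment $j$ such that $\mv y_j+\mv z=\mv A\mv x$ for some $\mv x\in\{0,1\}^{2n}$. Pick one $\mv z_j$ from each list, with witness $\mv x_j$. The segments are disjoint, so all the $\mv z_j$ can be read off from
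\[ \textstyle\sum_j\mv z_j=\mv A\bigl(\sum_j\mv x_j\bigr)-\sum_j\mv y_j . \]
Since $\sum_j\mv x_j\in\{0,\dots,t\}^{2n}$, we get $\prod_j|\mathcal L_j|\le(t+1)^{2n}$. Thus some list contains at most $(t+1)^{2n/t}$ of the $p^{n/t}$ candidates.

Now let $\mv y_j=\mv A\mv x_j-\mv z_j$ for random $\mv x_j$ and $\mv z_j$. If LWE is hard, then $\mv A\mv x_j$ looks uniform and hides $\mv z_j$. A fast algorithm therefore cannot output $t$ short lists one of which contains its $\mv z_j$.
\end{ex}

We want a rule whose targets play the part of the lists. The difficulty is that its size bound must hold on {\em every} database. A rule cannot demand that one input relation be an addition table, or that several relations describe the same matrix $\mv A$. Moreover, Example~\ref{ex:count} adds up witnesses taken from different tuples of the join, whereas the body sees one tuple at a time.

Our rule has a variable for every linear form in the intermediate values of the computation, and an atom for every subspace of forms of small dimension. We show that on any database these atoms force an approximate addition law at some scale (Lemma~\ref{lmm:scale}). We then show that such a law extends to sums across conditionally independent copies (Lemma~\ref{lmm:sums}). With these sums available, the count in Example~\ref{ex:count} can be repeated with entropies (Theorem~\ref{thm:inequality}).

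\section{Background and Related Work}
\label{sec:background}

Logarithms have base $2$, and $[n]=\{1,\dots,n\}$. We write $XY$ for the union of two sets of variables, and we identify a variable with its singleton.

\subsection{Polymatroids and almost entropic functions}

A {\em polymatroid} on a finite set $V$ is a monotone submodular function $h:2^V\to\mathbb R_+$ with $h(\emptyset)=0$. Put $h(Y|X)\defeq h(XY)-h(X)$ and $I_h(X;Y|Z)\defeq h(X|Z)-h(X|YZ)$.

Suppose $Y$ can be reached from $X$ by steps $X_i\to Y_i$, where each $X_i$ is contained in $XY_1\cdots Y_{i-1}$. Then $h(Y|X)\le\sum_ih(Y_i|X_i)$. We call this {\em chaining}. Every polymatroid also satisfies
\begin{align}
I_h(X;Y|Z)&\le I_h(X';Y'|Z)+h(X|X'Z)+h(Y|Y'Z),\label{eqn:replace}\\
h(Y|X)&\le h(Y|XU)+I_h(U;D)+h(XY|D).\label{eqn:remove}
\end{align}
The first follows from two uses of the chain rule. For the second, note that $h(Y|X)-h(Y|XU)\le I_h(U;XY)$ and apply~\eqref{eqn:replace}.

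A function is {\em entropic} if it lists the joint entropies of finitely-valued random variables indexed by $V$. It is {\em almost entropic} if it is a limit of entropic functions. We need the following standard closure properties.

\begin{prop}
\label{prop:closure}
The almost entropic functions on $V$ form a convex cone. If $h$ is one of them, then the following hold.
\begin{itemize}
\item[(a)] (Grouping and conditioning) For subsets $C$ and $(Y_w)_{w\in W}$ of $V$, the function $S\mapsto h(\bigcup_{w\in S}Y_w\,|\,C)$ is almost entropic on $W$.
\item[(b)] (Gluing) Let $\Omega$ consist of $t$ copies of $V$ that are identified along $S\subseteq V$. Write $v^{(j)}$ for $v$ in the $j$th copy. There is an almost entropic $H$ on $\Omega$ that equals $h$ on each copy and satisfies $H(X_1^{(1)}\cdots X_t^{(t)}|S)=\sum_jh(X_j|S)$ for all $X_1,\dots,X_t\subseteq V$.
\item[(c)] (Copying $A$ over $B$) For $A,B\subseteq V$, there is an almost entropic extension of $h$ by one variable $Z$ with $h(Z|V)=h(Z|B)$ and $h(ZX)=h(AX)$ for all $X\subseteq B$.
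\end{itemize}
\end{prop}
\begin{proof}
For convexity see~\cite[Ch.~15]{yeung}. Suppose first that $h$ is entropic. The function in (a) is an average of entropic functions. For (b), sample $t$ tuples independently given the value on $S$. For (c), resample $A$ given the value on $B$; this is the copy lemma of~\cite{ZY}. For general $h$, apply these constructions to a sequence tending to $h$. The results are bounded, so a subsequence converges.
\end{proof}

\subsection{Earlier bounds and algorithms}

PANDAExpress~\cite{express} reduces the polylogarithmic overhead of $\panda$ to a single logarithm. Jaguar~\cite{jaguar} comes arbitrarily close to the submodular width by another method, and its authors raise the problem of evaluation in entropic-width time. Fan, Koutris, and Zhao~\cite{FKZ} relate the entropic width to the size of circuits for sum-product queries. Further gaps between entropic and polymatroid quantities were found by Lanzinger, Merkl, and Suciu~\cite{LMS} for widths of graphs, and by Mengel and Romashchenko~\cite{MR} for acyclic dependencies. These results concern upper bounds on time, or the size of an output or a representation. Theorem~\ref{thm:main} separates time from size.

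\subsection{Sources of the techniques}

Group structure has been extracted from entropic matroids by Mat\'u\v{s}~\cite{matus} and by K\"uhne and Yashfe~\cite{KY}, and from almost entropic ones by Yashfe~\cite{yashfe}. Lemma~\ref{lmm:sums} belongs to this line of work. It prescribes no exact ranks, and its error is linear in the number of additions. It creates new variables by the double Markov argument of Makarychev et al.~\cite{MMRV}, followed by the tightening operation studied in~\cite{MC}. Hiding summands behind shared masks comes from private computation~\cite{FKN}.

Lemma~\ref{lmm:masks} combines an entropic version of Flanders' maximal-rank argument~\cite{flanders} with the removal of correlations by conditioning~\cite{RT}. Lemma~\ref{lmm:scale} combines a pigeonhole argument over doubling scales, familiar from groups of polynomial growth~\cite{gromov}, with the self-corrector of Blum, Luby, and Rubinfeld~\cite{BLR}. Example~\ref{ex:count} was suggested by the all-but-one functions of Peikert and Waters~\cite{PW}.

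\section{The rule and its polymatroid bound}
\label{sec:rule}

\subsection{The rule}

Fix $c,t,p$ as in Theorem~\ref{thm:gap} and a positive integer $K$. Set
\begin{equation}
k=3t^4,\qquad L=3t^3,\qquad M=6ck/t,\qquad R=2^{K^2},\qquad d=K^2R,\qquad q=2ptd.
\label{eqn:params}
\end{equation}
Cut $\calA=\{0,\dots,q-1\}$ into $t$ consecutive {\em segments} $\calA_1,\dots,\calA_t$, each of length $2pd$. Let $X_{j,b}$ denote the unit vectors of $\Z^{[t]\times[k]}$, and let $\norm{\cdot}$ be the $\ell_1$-norm on this group.

Let $V_0$ be the space of matrices over $\F_p$ with rows indexed by $[k]\times\calA$ and columns indexed by $[t]\times[k]$. For $f\in\Z^{[t]\times[k]}$, let $\varphi_{b,a}(f)\in V_0$ be the matrix that has $f\bmod p$ in row $(b,a)$ and zeros elsewhere. Define
\begin{equation}
e_{j,a}\defeq\sum_{b\in[k]}\varphi_{b,a}(X_{j,b}),
\qquad\qquad
V\defeq V_0\,/\,\mathrm{span}\{e_{j,a}: j\in[t],\ a\notin\calA_j\}.
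\label{eqn:V}
\end{equation}
We use the same symbols for elements of $V_0$ and for their images in $V$. Let $W(f)\subseteq V$ be the span of all $\varphi_{b,a}(f)$ with $(b,a)\in[k]\times\calA$.

In terms of Example~\ref{ex:count}, $X_{j,b}$ stands for block $b$ of $\mv x_j$, and $\varphi_{b,a}$ for multiplication by block $(a,b)$ of $\mv A$. Then $e_{j,a}$ is block $a$ of $\mv A\mv x_j$, which is a known constant outside segment $j$. The subspace $W(f)$ has large dimension. Yet it takes few values when $\norm f$ is small, because it depends on a single block of small integers.

\begin{defn}[The rule $P(c,t,p,K)$]
\label{defn:rule}
The variables are the elements of $V$.
\begin{itemize}
\item For every subspace $G\subseteq V$ of dimension at most $2d$, and all $f_1,\dots,f_M$ of norm at most $L$, there is an atom on the set $G+W(f_1)+\dots+W(f_M)$.
\item For every $j\in[t]$, every $r\in\{1,2,4,\dots,R\}$, and every $o=(o_0,\dots,o_{r-1})\in V^r$, there is a target
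\[ B(j,o)\defeq\{e_{j,a}+o_{a\bmod r}: a\in\calA_j\}. \]
\end{itemize}
\end{defn}

\subsection{The polymatroid bound is large}

\begin{lmm}[Part (ii) of Theorem~\ref{thm:gap}]
For every $K$, we have $\pmb(P(c,t,p,K))\ge c$.
\end{lmm}
\begin{proof}
For a subspace $E\subseteq\F_p^{[t]\times[k]}$, let $W(E)$ be the image in $V$ of the space of matrices whose rows all lie in $E$. These matrices have rank at most $\dim E$. A nontrivial combination of the matrices $e_{j,a}\in V_0$ is block diagonal with $k$ equal nonzero blocks, so its rank is at least $k$. Hence, when $\dim E<k$,
\begin{equation}
\dim W(E)=kq\dim E,\quad\text{and $(e_{j,a})_{a\in\calA_j}$ is linearly independent modulo $W(E)$.}
\label{eqn:lowrank}
\end{equation}
For $S\subseteq V$ define
\[
\theta(E,S)\defeq\frac{\dim E}{2M}+\frac{\dim(\mathrm{span}\,S+W(E))-\dim W(E)}{4d},
\qquad h(S)\defeq\min\bigl\{c,\ \min_E\theta(E,S)\bigr\}.
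\]
The function $h$ is monotone and $h(\emptyset)=0$. We check submodularity for a pair $S,S'$. If $h(S)=c$ or $h(S')=c$, it follows from monotonicity. Otherwise let $E,E'$ be the minimizers. Then $\dim(E+E')<4cM\le k$, so~\eqref{eqn:lowrank} applies to $E$, $E'$, $E\cap E'$, and $E+E'$. The dimension formula for sums and intersections of subspaces now gives
\[ \theta(E+E',S\cup S')+\theta(E\cap E',S\cap S')\le\theta(E,S)+\theta(E',S'). \]
So $h$ is a polymatroid.

For an atom $F$, taking $E$ to be the span of its $f_i$ modulo $p$ gives $h(F)\le\frac12+\frac12$. The span of a target $B=B(j,o)$ contains the differences $e_{j,a}-e_{j,a+r}$ with $a,a+r\in\calA_j$, and there are $2pd-r\ge4cd$ of them. By~\eqref{eqn:lowrank}, $\theta(E,B)\ge c$ when $\dim E<k$. When $\dim E\ge k$, the first term of $\theta$ is already at least $c$. Thus $h(B)=c$.
\end{proof}

\section{An inequality for approximately additive functions}
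\label{sec:inequality}

In this section, the constants in $O(\cdot)$ depend only on $t$.

\begin{defn}
Let $\G$ be a finite abelian group, and let $\mu>0$ and $\delta\ge0$. A polymatroid $g$ whose variables are the elements of $\G$ is {\em $(\mu,\delta)$-additive} if, for all $w,w'\in\G$ and both signs,
\[ g(0)=0,\qquad g(w)\le\mu,\qquad g(w\pm w'\,|\,\{w,w'\})\le\delta. \]
\end{defn}

Conditioning preserves this property. Our goal is the following entropic form of Example~\ref{ex:count}.

\begin{thm}
\label{thm:inequality}
Let $t\ge2$, $k=3t^4$, and $L=3t^3$. Let $\calI$ be a finite set partitioned into $\calI_1,\dots,\calI_t$. For $b\in[k]$ and $i\in\calI$, let $\varphi_{b,i}:\Z^{[t]\times[k]}\to\G$ be a homomorphism. Put
\[
\Phi(f)\defeq\{\varphi_{b,i}(f): b\in[k],\,i\in\calI\},\qquad
e_{j,i}\defeq\sum_{b}\varphi_{b,i}(X_{j,b}),\qquad
E_j\defeq\{e_{j,i}: i\in\calI_j\},
\]
and suppose that $e_{j,i}=0$ whenever $i\notin\calI_j$. Let $g$ be almost entropic and $(\mu,\delta)$-additive on $\G$, and let $m>0$ satisfy $g(\Phi(f))\le m$ whenever $\norm f\le L$. Then, for every positive integer $K$,
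\[
\sum_{j\in[t]}g(E_j)\le3km+O(\eta),\qquad\text{where }\ \eta\defeq|\calI|\,(K\delta+\mu/K)+K\mu.
\]
\end{thm}

\subsection{Choosing masks}

A good mask is nearly independent of the data, and its entropy barely grows when the data is added to it. We shall need masks both in $\G$ and in $\Z^{[t]\times[k]}$, so we work in an abelian group with a seminorm. For $\G$ the seminorm will be identically zero.

\begin{lmm}[Masks]
\label{lmm:masks}
Let $s,K$ be positive integers, and let the ball $\{f:\norm f\le K+1\}$ of a seminormed abelian group be finite. Let $h$ be a polymatroid and $m>0$. For each $f$ in the ball, let $Y_f$ be a set of variables with $h(Y_f)\le m$.

There is a sequence $u_1,\dots,u_{Ks}$ of elements of norm at most $K$, cut into $K$ consecutive batches of length $s$, with the following property. For every polymatroid extending $h$ (also denoted by $h$) and every finite family $\mathcal D$ of sets of its variables, some batch $(r_1,\dots,r_s)$ satisfies
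\[ \sum_{D\in\mathcal D}\loss(D)\le\frac1K\sum_{D\in\mathcal D}\bigl(2sm+h(D)\bigr). \]
Here $C$ is the union of the sets $Y_u$ over all terms $u$ before the batch, and
\begin{equation}
\loss(D)\defeq\sum_{i\in[s]}\max_{\norm f\le1}h(Y_{r_i+f}|C)\ -\ h(Y_{r_1}\cdots Y_{r_s}|DC).
\label{eqn:loss}
\end{equation}
\end{lmm}
\begin{proof}
Choose $u_l$ in the ball to maximize $h(Y_u|Y_{u_1}\cdots Y_{u_{l-1}})-\frac mK\norm u$, and let $v_l$ be the maximum. Since $u=0$ is a candidate, $v_l\ge0$, and therefore $\norm{u_l}\le K$. Also $m\ge v_1\ge v_2\ge\cdots$.

Consider the batch $r_i=u_{l+i}$, $i\in[s]$. If $\norm f\le1$, then $r_i+f$ is in the ball. Hence
\[
h(Y_{r_i+f}|C)\le v_{l+1}+\tfrac mK(\norm{r_i}+1),
\qquad
h(Y_{r_i}|CY_{r_1}\cdots Y_{r_{i-1}})=v_{l+i}+\tfrac mK\norm{r_i}.
\]
It follows that $\loss(\emptyset)\le s(v_{l+1}-v_{l+s}+m/K)$. Over the $K$ batches these bounds sum to at most $2sm$. Next,
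\begin{equation}
\loss(D)=\loss(\emptyset)+I_h(Y_{r_1}\cdots Y_{r_s};D|C),\qquad\text{and}\qquad\loss(\emptyset)\ge0.
\label{eqn:loss:split}
\end{equation}
By the chain rule, the mutual informations sum to at most $h(D)$ over the batches. Take a batch that does no worse than the average.
\end{proof}

\subsection{Adding across independent copies}

A {\em wire} is a tuple $w=(w_1,\dots,w_t)\in\G^t$. A {\em gate} is a triple of wires $(w,w',w'')$ with $w+w'=w''$. When $t$ copies of $\G$ are glued together, the {\em data} of a wire is
\[ D_w\defeq\{w_1^{(1)},\dots,w_t^{(t)}\}. \]
The next lemma creates a variable $Z_w$ that behaves like the sum of these $t$ variables, although they lie in different copies.

\begin{lmm}[Sums across copies]
\label{lmm:sums}
Let $g$ be almost entropic and $(\mu,\delta)$-additive on $\G$. Let $0\in S\subseteq\G$, let $\calG$ be a set of gates, and let $K$ be a positive integer. Then there exist
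\begin{itemize}
\item sets $C,S'\subseteq\G$ with $S\cup C\subseteq S'$ and $g(C)+g(S'|S)=O(K\mu+K|S|\delta)$,
\item a gluing $H$ of $t$ copies of $g$ along $S'$, with variable set $\Omega$, and
\item a polymatroid $F$ that extends $H(\cdot|C)$ by one variable $Z_w$ for each wire occurring in $\calG$,
\end{itemize}
such that the sum of $F(Y|X)$ over all the following dependencies $X\to Y$ is $O(|\calG|(\delta+\mu/K))$:
\begin{itemize}
\item[(D1)] $D_w\to Z_w$, for each wire $w$;
\item[(D2)] any two of $Z_w,Z_{w'},Z_{w''}$ determine the third, for each gate $(w,w',w'')$;
\item[(D3)] $Z_w\to v$ and $v\to Z_w$, where $v=(w_1+\dots+w_t)^{(j)}$, for each wire $w$ and each $j$ such that $w_i\in S$ for all $i\ne j$.
\end{itemize}
\end{lmm}
\begin{proof}
Apply Lemma~\ref{lmm:masks} to $g$, with the zero seminorm, $Y_f=\{f\}$, $m=\mu$, and $s=4t$. Let $T$ consist of all combinations, with coefficients in $\{-1,0,1\}$, of the elements of any single batch. Then $|T|\le3^{4t}K$. Put $S'\defeq S+T$. This set contains $S$ and $T$, and
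\[ g(S'|S)\le|T|\mu+|S||T|\delta. \]
Let $H$ be a gluing along $S'$. It extends $g$, viewed as the first copy.

For a gate $\gamma=(w,w',w'')$ put $D_\gamma\defeq D_wD_{w'}D_{w''}$, so that $H(D_\gamma)\le3t\mu$. Lemma~\ref{lmm:masks} provides a batch, and the set $C\subseteq T$ of earlier terms, with $\sum_\gamma\loss(D_\gamma)\le11t\mu|\calG|/K$. Note that $g(C)\le4tK\mu$. Each gate accounts for $O(1)$ dependencies. It is thus enough to bound each of them by $O(\epsilon_\gamma)$, where
\[ \epsilon_\gamma\defeq\loss(D_\gamma)+\delta. \]

From now on $h\defeq H(\cdot|C)$. Name the elements of the batch $r_{\alpha,j}$, for $\alpha\in\{0,1,2,3\}$ and $j\in[t]$. Define
\[
\mv r_\alpha\defeq\{r_{\alpha,j}:j\in[t]\},\qquad
\sigma_\alpha\defeq\sum_jr_{\alpha,j},\qquad
U_{\alpha,w}\defeq\{(w_j+r_{\alpha,j})^{(j)}:j\in[t]\}.
\]
The variables $r_{\alpha,j}$ and $\sigma_\alpha$ belong to $T$, and hence to every copy. Write $X\dep Y$ when $h(Y|X)=O(\delta)$.

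\begin{claim}
\label{clm:dep}
The following hold.
\begin{itemize}
\item[(a)] $D_w\mv r_\alpha\dep U_{\alpha,w}\sigma_\alpha$ and $D_wU_{\alpha,w}\dep\mv r_\alpha$.
\item[(b)] $U_{0,w}U_{\alpha,w}\sigma_0\dep\sigma_\alpha$ and $U_{0,w}U_{\alpha,w}\sigma_\alpha\dep\sigma_0$.
\item[(c)] For a gate $(w,w',w'')$, we have $U_{1,w}U_{2,w'}U_{3,w''}\,\sigma_\alpha\sigma_\beta\dep\sigma_1\sigma_2\sigma_3$ for distinct $\alpha,\beta\in\{1,2,3\}$.
\item[(d)] In the situation of (D3), we have $D_w\dep v$, \ $U_{1,w}v\dep\sigma_1$, and $U_{1,w}\sigma_1\dep v$.
\end{itemize}
\end{claim}

{\em Proof of Claim~\ref{clm:dep}.}
Within one copy, $O(t)$ variables determine any signed sum of them up to $O(\delta)$, by additivity and chaining. This gives (a).

For (b), subtraction in copy $j$ yields $r_{\alpha,j}-r_{0,j}$. These $t$ differences lie in $T$, so they all lie in the first copy, where their sum is $\sigma_\alpha-\sigma_0$. Part (c) is proved in the same way from the elements $r_{1,j}+r_{2,j}-r_{3,j}\in T$, whose sum is $\sigma_1+\sigma_2-\sigma_3$.

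In (d), both $w_i$ and $w_i+r_{1,i}$ belong to $S'$ for $i\neq j$. So $D_w$ and $U_{1,w}$ lie entirely in copy $j$, where their sums are $v$ and $v+\sigma_1$.

\begin{claim}
\label{clm:hide}
Fix a gate $\gamma$. For each $\alpha$, let $Q_\alpha$ be either $\mv r_\alpha$ or $U_{\alpha,w}$ for some wire $w$ of $\gamma$. Let $Q'$ be the union of some of the four sets $Q_\alpha$, and $Q''$ the union of the others. Then $I_h(Q';D_\gamma Q'')=O(\epsilon_\gamma)$.
\end{claim}

{\em Proof of Claim~\ref{clm:hide}.}
By subadditivity and Claim~\ref{clm:dep}(a),
\begin{align*}
I_h(Q';D_\gamma Q'')&=h(Q')+h(Q''|D_\gamma)-h(Q'Q''|D_\gamma)\\
&\le\sum_{\alpha,j}\max_{f\in\G}g(r_{\alpha,j}+f\,|\,C)-h(\mv r_0\mv r_1\mv r_2\mv r_3|D_\gamma)+O(\delta)
\ =\ \loss(D_\gamma)+O(\delta).
\end{align*}

We now create the new variables. For a wire $w$, let
\[
A_w\defeq U_{0,w}\,\sigma_0,\qquad\qquad
B_w\defeq D_w\cup\bigcup_{\alpha=1}^3\mv r_\alpha\, U_{\alpha,w}\,\sigma_\alpha .
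\]
Treat the wires one at a time, and use Proposition~\ref{prop:closure}(c) to extend $h$ by a copy $Z_w$ of $A_w$ over $B_w$. The new variables are independent given $\Omega$, so $h(X|\Omega)$ is a modular function of $X$. Therefore
\[ F(X)\defeq h(X)-h(X|\Omega)=I_h(X;\Omega) \]
is submodular. It is also monotone, and it agrees with $h$ on subsets of $\Omega$. For $X,Y\subseteq B_w$, the definition of a copy gives
\begin{equation}
F(Z_w|X)=I_h(A_w;B_w|X),\qquad\qquad F(Y|Z_wX)=h(Y|A_wX).
\label{eqn:copy}
\end{equation}

\begin{claim}
\label{clm:Z}
Let $w$ be a wire of $\gamma$, and $\alpha\in\{1,2,3\}$. Each of
\[ F(Z_w|D_w),\qquad F(\sigma_\alpha|Z_wU_{\alpha,w}),\qquad F(Z_w|\sigma_\alpha U_{\alpha,w}) \]
is $O(\epsilon_\gamma)$.
\end{claim}

{\em Proof of Claim~\ref{clm:Z}.}
The second quantity is $O(\delta)$ by~\eqref{eqn:copy} and Claim~\ref{clm:dep}(b). For the other two we use~\eqref{eqn:copy}, inequality~\eqref{eqn:replace}, and Claim~\ref{clm:dep}(a,b):
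\begin{align*}
F(Z_w|D_w)&\le I_h(\mv r_0;\mv r_1\mv r_2\mv r_3|D_w)+O(\delta)
\le I_h(\mv r_0;D_\gamma\mv r_1\mv r_2\mv r_3)+O(\delta),\\
F(Z_w|\sigma_\alpha U_{\alpha,w})&\le I_h(U_{0,w};B_w|\sigma_\alpha U_{\alpha,w})+O(\delta)\\
&\le I_h(U_{0,w};B_w)+O(\delta)\hspace{6em}(\text{since }\sigma_\alpha U_{\alpha,w}\subseteq B_w)\\
&\le I_h(U_{0,w};D_\gamma\mv r_1\mv r_2\mv r_3)+O(\delta).
\end{align*}
Claim~\ref{clm:hide} bounds both right-hand sides.

\medskip
It remains to check the dependencies. (D1) is part of Claim~\ref{clm:Z}. For a dependency $X\to Y$ of type (D2), put $U=U_{1,w}U_{2,w'}U_{3,w''}$. For one of type (D3), put $U=U_{1,w}$. Given $U$, Claim~\ref{clm:Z} lets us pass between each new variable and its $\sigma_\alpha$, and Claim~\ref{clm:dep}(c,d) supplies the remaining step. Hence $F(Y|XU)=O(\epsilon_\gamma)$.

Claim~\ref{clm:hide} gives $I_F(U;D_\gamma)=O(\epsilon_\gamma)$. Claims~\ref{clm:Z} and~\ref{clm:dep}(d) give $F(XY|D_\gamma)=O(\epsilon_\gamma)$. By~\eqref{eqn:remove}, we conclude that $F(Y|X)=O(\epsilon_\gamma)$.
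\end{proof}

\subsection{Proof of the inequality}

The hypothesis $g(\Phi(f))\le m$ concerns one copy. We need a similar bound for sums across copies. To obtain it, we add a shared mask $\rho_j$ to the $j$th summand. Given the masked summands, the sum is determined by $\Phi(\rho_1+\dots+\rho_t)$, which lies in one copy.

\begin{proof}[Proof of Theorem~\ref{thm:inequality}]
Apply Lemma~\ref{lmm:masks} to $g$ and the group $\Z^{[t]\times[k]}$, with $Y_f=\Phi(f)$, batch length $t$, and $3t^2$ batches. This is allowed because $3t^2+1\le L$. For the family of the $tk$ sets $\Phi(X_{j,b})$, we obtain a batch $\rho_1,\dots,\rho_t$, with conditioning set $C_1$, such that
\begin{equation}
\sum_{j,b}\loss(\Phi(X_{j,b}))\le\frac{tk(2t+1)m}{3t^2}\le km.
\label{eqn:total:loss}
\end{equation}
Put
\[ \rho\defeq\textstyle\sum_j\rho_j,\qquad S\defeq\{0\}\cup\bigcup_j\Phi(\rho_j),\qquad g_1\defeq g(\cdot|C_1). \]
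Then $\norm\rho\le3t^3=L$. The set $C_1S$ is covered by $0$ and at most $3t^3$ sets $\Phi(f)$, so
\begin{equation}
t\cdot g(C_1S)\le3t^4m=km.
\label{eqn:sharing}
\end{equation}

For $b\in[k]$ and $i\in\calI$, consider the wires
\[ x_{b,i}\defeq(\varphi_{b,i}(X_{j,b}))_{j\in[t]},\qquad\qquad y_{b,i}\defeq(\varphi_{b,i}(\rho_j))_{j\in[t]}. \]
Let $\calG$ contain the gates $(x_{b,i},\,y_{b,i},\,x_{b,i}+y_{b,i})$. For each $i$, let it also contain $k-1$ gates that compute $\sum_bx_{b,i}=(e_{j,i})_{j\in[t]}$ through partial sums.

Apply Lemma~\ref{lmm:sums} to $g_1,S,\calG,K$, and obtain $C,S',H,F$. Both $|S|$ and $|\calG|$ are $O(|\calI|)$. So $g_1(C)$, $g_1(S'|S)$, and the total error in (D1)--(D3) are all $O(\eta)$. For $b\in[k]$ define
\[
\mv Z_b\defeq\{Z_{x_{b,i}}:i\in\calI\},\qquad
D_b\defeq\bigcup_j\Phi(X_{j,b})^{(j)},\qquad
U_b\defeq\bigcup_j\Phi(X_{j,b}+\rho_j)^{(j)}.
\]

\begin{claim}
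\label{clm:lower}
$\sum_jg(E_j)\le km+\sum_bF(\mv Z_b)+O(\eta)$.
\end{claim}
\begin{claim}
\label{clm:upper}
For each $b$, we have $F(\mv Z_b)\le m+\sum_j\loss(\Phi(X_{j,b}))+O(\eta)$.
\end{claim}

The two claims and~\eqref{eqn:total:loss} imply the theorem.

\medskip
{\em Proof of Claim~\ref{clm:lower}.}
Let $i\in\calI_j$ and $w=\sum_bx_{b,i}$. The $j$th component of $w$ is $e_{j,i}$, and all other components equal $0\in S$. So (D2) leads from $\mv Z_1\cdots\mv Z_k$ to $Z_w$, and (D3) leads on to $e_{j,i}^{(j)}$. By chaining,
\begin{align*}
\sum_bF(\mv Z_b)+O(\eta)
&\ge H(E_1^{(1)}\cdots E_t^{(t)}|C)\\
&\ge\sum_jg_1(E_j|S')&&(C\subseteq S',\text{ gluing})\\
&\ge\sum_jg(E_j)-t\cdot g(C_1S)-t\cdot g_1(S'|S).
\end{align*}
Now use~\eqref{eqn:sharing}.

\medskip
{\em Proof of Claim~\ref{clm:upper}.}
By (D1), $U_b$ leads to every $Z_{x_{b,i}+y_{b,i}}$. All components of $y_{b,i}$ lie in $S$, and they sum to $\varphi_{b,i}(\rho)$. So by (D3), $\Phi(\rho)^{(1)}$ leads to every $Z_{y_{b,i}}$. Then (D2) yields $\mv Z_b$. Since $g(\Phi(\rho))\le m$, we get $F(\mv Z_b|U_b)\le m+O(\eta)$. Also $F(\mv Z_b|D_b)=O(\eta)$ by (D1). Inequality~\eqref{eqn:remove} gives
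\[ F(\mv Z_b)\le m+I_H(U_b;D_b|C)+O(\eta)\le m+I_H(U_b;D_b)+O(\eta). \]

Subtraction within each copy shows that $H(S|U_bD_b)\le tk|\calI|\delta=O(\eta)$. Therefore
\begin{align*}
H(U_b|D_b)&\ge H(S)+H(D_b|S)-H(D_b)-O(\eta)\\
&\ge g_1(S)+\sum_jg_1(\Phi(X_{j,b})|S')-\sum_jg_1(\Phi(X_{j,b}))-O(\eta)&&(\text{gluing})\\
&\ge g_1(S)-\sum_jI_{g_1}(S;\Phi(X_{j,b}))-O(\eta).
\end{align*}
On the other hand, $H(U_b)\le\sum_jg_1(\Phi(X_{j,b}+\rho_j))\le g_1(S)+\loss(\emptyset)$ by~\eqref{eqn:loss}. Subtracting, and using~\eqref{eqn:loss:split},
\[
I_H(U_b;D_b)\le\loss(\emptyset)+\sum_jI_{g_1}(S;\Phi(X_{j,b}))+O(\eta)\le\sum_j\loss(\Phi(X_{j,b}))+O(\eta).\qedhere
\]
\end{proof}

\section{The entropic bound of the rule}
\label{sec:entropic}

\subsection{Cardinality constraints force additivity at some scale}

Our rule has no functional dependencies, so two variables $v,v'$ need not determine $v+v'$. We recover such a dependency by replacing vectors with subspaces. If two random subspaces do not determine their sum, then the entropy per dimension grows when the dimension doubles. The cardinality constraints allow substantial growth at only a few scales.

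For a tuple $u$ of vectors, let $[u]$ denote its span, viewed as a set of variables.

\begin{lmm}[Choosing a scale]
\label{lmm:scale}
Let $R=2^{K^2}$ and $d=K^2R$. Let $h$ be almost entropic on a finite vector space $V$, with $h(G)\le1$ for every subspace $G$ of dimension at most $d$. Then there are a power of two $r<R$, a random tuple $o\in V^r$, and a random subspace $G^*\supseteq[o]$ of dimension at most $2d$, such that
\[ g(S)\defeq\E\ h\Bigl(\,\bigcup_{w\in S}[w+o]\ \Big|\ G^*\Bigr),\qquad S\subseteq V^r, \]
is almost entropic and $(\mu,\delta)$-additive on $\G=V^r$, with $\mu=r/d$ and $\delta=6\mu/K^2$.
\end{lmm}
\begin{proof}
Let $G_i$ be the span of $i$ independent uniform vectors. Let $u,u'\in V^r$ be uniform, and independent of each other and of $G_i$. Define
\[ \psi(i,r)\defeq\tfrac1r\E h([u]\,|\,G_i). \]
This is nonincreasing in $i$.

If $r$ divides $d$, then $G_d$ contains the spans of $d/r$ independent uniform $r$-tuples. Expand their joint entropy, which is at most $1$, by the chain rule. Each of the $d/r$ terms has expectation at least $r\psi(d,r)$. Hence
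\begin{equation}
\psi(i,r)\le1/d\qquad\text{whenever $i\ge d$ and $r$ divides $d$.}
\label{eqn:psi}
\end{equation}
Next,
\begin{align}
\E h([u,u']\,|\,[u][u']G_i)
&=2r\,\psi(i,2r)-\E h([u]\,|\,G_i)-\E h([u']\,|\,[u]G_i)\nonumber\\
&\le2r\bigl(\psi(i,2r)-\psi(i+r,r)\bigr).\label{eqn:defect}
\end{align}
Put $\psi_r\defeq\psi(d+R-r,r)$. The $K^2$ differences $\psi_{2r}-\psi_r$, for $r=1,2,4,\dots,R/2$, sum to at most $\psi_R\le1/d$. Fix an $r$ whose difference is at most $1/(K^2d)$, and let $i=d+R-2r$. Then $i\ge d$, and~\eqref{eqn:defect} becomes
\begin{equation}
\E h([u,u']\,|\,[u][u']G_i)\le2\mu/K^2.
\label{eqn:generic}
\end{equation}

Let $o,o'\in V^r$ be uniform, and independent of each other and of $G_i$. Put $G^*\defeq G_i+[o]+[o']$. Its dimension is at most $d+R\le2d$. The function $g$ is almost entropic by Proposition~\ref{prop:closure}(a) and convexity. Since $[o]\subseteq G^*$, we have $g(0)=0$. Since $w+o$ is uniform and independent of $G_i$, inequality~\eqref{eqn:psi} gives $g(w)\le\mu$.

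Fix $w,w'\in V^r$ and a sign. Starting from $[w+o]$, $[w'+o]$, and $G^*$, we reach $[w\pm w'+o]$ in three steps of the form $[u][u']\to[u,u']$:
\[
\begin{array}{l|l|l}
u&u'&\text{a subspace of }[u,u']\\\hline
w+o&o'-o&[w+o']\\
w+o'&w'+o&[w\pm w'+o'\pm o]\\
w\pm w'+o'\pm o\quad&o-o'\mp o\quad&[w\pm w'+o]
\end{array}
\]
In the first and third rows, $[u']\subseteq G^*$. In each row, the map $(o,o')\mapsto(u,u')$ is a bijection. So $(u,u')$ is uniform and independent of $G_i$, and~\eqref{eqn:generic} applies. Chaining gives $g(w\pm w'|\{w,w'\})\le6\mu/K^2$.
\end{proof}

\subsection{The entropic bound is small}

\begin{lmm}[Part (i) of Theorem~\ref{thm:gap}]
\label{lmm:ent}
If $K$ is sufficiently large in terms of $c,t,p$, then $\ent(P(c,t,p,K))\le1+1/c$.
\end{lmm}
\begin{proof}
Let $h$ be almost entropic and edge-dominated. Obtain $r,o,G^*$, and $g$ from Lemma~\ref{lmm:scale}.

Cut $\calA$ into consecutive runs of length $r$. Since $r$ divides $d$, every segment is a union of runs. Let $\calI$ be the set of all runs, and $\calI_j$ the set of runs inside $\calA_j$. For $i\in\calI$, define
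\[ \varphi_{b,i}(f)\defeq(\varphi_{b,a}(f))_{a\in i}\in V^r, \]
and adopt the notation of Theorem~\ref{thm:inequality}. Then $e_{j,i}=(e_{j,a})_{a\in i}$. By~\eqref{eqn:V}, this is zero when $i\notin\calI_j$.

Choose $f_1,\dots,f_M$ of norm at most $L$ greedily, so that $f_l$ maximizes $g(\Phi(f)\,|\,\Phi(f_1)\cdots\Phi(f_{l-1}))$. Put $C_0\defeq\bigcup_l\Phi(f_l)$. The subspace $G^*$ and all the spans $[w+o]$ with $w\in C_0$ lie in the single atom $G^*+\sum_lW(f_l)$. Hence
\begin{equation}
\E h(G^*)+g(C_0)\le1.
\label{eqn:one:atom}
\end{equation}
If $\norm f\le L$, then $g(\Phi(f)|C_0)$ is at most each of the $M$ greedy increments, and so it is at most $1/M$.

Apply Theorem~\ref{thm:inequality} to $g(\cdot|C_0)$ with $m=1/M$. We have $|\calI|=q/r=2pt/\mu$, $\delta=6\mu/K^2$, and $\mu\le1/K^2$. Thus $\eta\le(14pt+1)/K$. For large $K$, some $j$ therefore satisfies
\[ g(E_j|C_0)\le\frac{3k}{tM}+O(p/K)=\frac1{2c}+O(p/K)\le\frac1c, \]
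where the hidden constant depends only on $t$.

For every value of $o$, the target $B(j,o)$ is contained in $\bigcup_{w\in E_j}[w+o]$. By~\eqref{eqn:one:atom},
\[
\min_{B\in\calB}h(B)\le\E h(B(j,o))\le\E h(G^*)+g(C_0)+g(E_j|C_0)\le1+\frac1c.\qedhere
\]
\end{proof}

\section{Evaluating the rule solves LWE}
\label{sec:reduction}

In this section $P=P(c,t,p,K)$ is fixed, and the constants in $O(\cdot)$ may depend on it.

\subsection{The database}

Let $\mv A\in\F_p^{n\times2n}$ and $\mv y_1,\dots,\mv y_t\in\F_p^n$. Assume that $q$ divides $n$ and $k$ divides $2n$.\footnote{Otherwise delete fewer than $q$ rows, and append fewer than $k$ zero columns, padding every $\mv x_j$ with zeros. This changes $N$ and the counts below by constant factors.} Cut the rows into $q$ equal blocks, indexed by $\calA$, and the columns into $k$ equal blocks. We write $\mv A_{a,b}$, $\mv y_{j,a}$, and so on for the blocks. Every variable has the domain $\Dom\defeq\F_p^{n/q}$.

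Let $\xi_0:V_0\to\Dom$ be the linear map that sends $\varphi_{1,a}(X_{j,1})$ to $\mv y_{j,a}$, for all $j$ and $a$, and sends the other matrix units to zero. Thus $\xi_0(e_{j,a})=\mv y_{j,a}$.

The database $\mv D(\mv A,\mv y_1,\dots,\mv y_t)$ is defined as follows. For the atom $F=G+W(f_1)+\dots+W(f_M)$, the relation $R_F$ consists of all linear maps $\zeta:F\to\Dom$ for which there are integer vectors $\mv u_1,\dots,\mv u_M\in[-Lt,Lt]^{2n/k}$ with
\begin{equation}
\zeta(\varphi_{b,a}(f_l))=\mv A_{a,b}\,\mv u_l-\xi_0(\varphi_{b,a}(f_l))\qquad\text{for all }l,b,a.
\label{eqn:relation}
\end{equation}
Such a map is determined by the $\mv u_l$ and by its values on a basis of $G$. We have $|\Dom|^{2d}=p^{n/(pt)}\le2^{n/t}$ and $2Lt+1\le t^7$. Hence
\begin{equation}
|R_F|\le|\Dom|^{2d}\,(2Lt+1)^{2nM/k}\le2^{n/t}\,t^{84cn/t}\le N\defeq t^{85cn/t}.
\label{eqn:N}
\end{equation}
Enumerating these choices builds the database in time $N\cdot\poly(n)$.

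\begin{lmm}
\label{lmm:planted}
Suppose that $\mv y_j=\mv A\mv x_j-\mv z_j$ for every $j$, where $\mv x_j\in[-t,t]^{2n}$ is an integer vector and $\mv z_{j,a}=0$ for $a\notin\calA_j$. Then some linear map $\xi:V\to\Dom$ satisfies the body of $P$ and has $\xi(e_{j,a})=\mv z_{j,a}$ for all $j,a$.
\end{lmm}
\begin{proof}
Let $\xi_1:V_0\to\Dom$ be the linear map that sends $\varphi_{b,a}(X_{j,b'})$ to $\mv A_{a,b}\mv x_{j,b'}$, and put $\xi\defeq\xi_1-\xi_0$. Then $\xi(e_{j,a})=(\mv A\mv x_j)_a-\mv y_{j,a}=\mv z_{j,a}$. This vanishes for $a\notin\calA_j$, so $\xi$ is well defined on $V$. Equation~\eqref{eqn:relation} holds with $\mv u_l=\sum_{j,b'}f_l(j,b')\,\mv x_{j,b'}$, whose entries lie in $[-Lt,Lt]$.
\end{proof}

\subsection{The distinguisher}

\begin{thm}
\label{thm:reduction}
Let $t\ge24c^2$, and let $p\ge t^{85c(c+2)}$ be a prime. Suppose that for some $K$ the rule $P(c,t,p,K)$ can be evaluated in time $O(N^c)$. Then, for every $\chi$ supported on $[-t,t]$, the problem $\lwe(p,\chi)$ can be solved in time $2^{85c^2n(\log t)/t}\cdot\poly(n)$.
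\end{thm}
\begin{proof}
Given $(\mv G,\mv v)$, compute a matrix $\mv A\in\F_p^{n\times2n}$ of rank $n$ with $\mv A\mv G=0$. Then $\mv A\mv v$ is either uniform or equal to $\mv A\mv x$.

Choose $j^*\in[t]$ uniformly. For every $j$, choose $\mv z_j$ uniformly among the $p^{n/t}$ vectors supported on the blocks in $\calA_j$. For $j\ne j^*$, choose $\mv x_j\sim\chi^{2n}$. Put
\[ \mv y_{j^*}\defeq\mv A\mv v-\mv z_{j^*},\qquad\qquad\mv y_j\defeq\mv A\mv x_j-\mv z_j\quad(j\ne j^*). \]
Run the evaluation algorithm on $\mv D(\mv A,\mv y_1,\dots,\mv y_t)$, with $N$ as in~\eqref{eqn:N}. It returns tables with $O(N^c)$ tuples in total.

Say that $j$ is {\em hit} if, for some $r$ and $o\in V^r$, the table of the target $B(j,o)$ contains a tuple $\tau$ such that
\[ \tau(e_{j,a}+o_{a\bmod r})-\mv z_{j,a},\qquad a\in\calA_j, \]
depends only on $a\bmod r$. The distinguisher accepts if $j^*$ is hit. Its runtime is $N^c\cdot\poly(n)$, as required.

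{\em Case 1: $\mv v=\mv G\mv s+\mv x$.} Put $\mv x_{j^*}\defeq\mv x$, and take $\xi$ from Lemma~\ref{lmm:planted}. With probability at least $2/3$ the output is a model. Then the table of some target $B(j,o)$ contains the restriction of $\xi$. Since
\[ \xi(e_{j,a}+o_{a\bmod r})-\mv z_{j,a}=\xi(o_{a\bmod r}), \]
this $j$ is hit. The collection $(\mv A,(\mv x_j,\mv z_j)_{j\in[t]})$ is independent of $j^*$, and hence so is the set of indices that are hit. The distinguisher accepts with probability at least $2/(3t)$.

{\em Case 2: $\mv v$ is uniform.} Given $j^*$, the vector $\mv z_{j^*}$ is independent of the database, and hence of the output. For a fixed $o$, one output tuple passes the test for at most $|\Dom|^R\le N$ values of $\mv z_{j^*}$. There are $O(1)$ choices of $o$, and $p^{n/t}\ge N^{c+2}$. The distinguisher accepts with probability $O(N^{c+1}/p^{n/t})=O(1/N)$.

The advantage is at least $2/(3t)-o(1)$.
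\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\epsilon\defeq1/(170c(c+2))$. Take a prime $p$ and a distribution $\chi$ from Hypothesis~\ref{hyp:lwe}, and set $t\defeq\lfloor p^{2\epsilon}\rfloor$. Then $p\ge t^{85c(c+2)}$. There are infinitely many choices of $p$, so we may also assume that
\[ t\ge\max\{24c^2,\,p^\epsilon\}\qquad\text{and}\qquad 85c^2(\log t)/t<p^{-\epsilon}. \]
Choose $K$ as in Lemma~\ref{lmm:ent}, and let $P=P(c,t,p,K)$. Part (i) follows from that lemma and the entropic bound~\cite[Thm.~1.5(i)]{panda}. If part (ii) failed, Theorem~\ref{thm:reduction} would solve $\lwe(p,\chi)$ in time $O(2^{n/p^\epsilon})$, contrary to the choice of $p$ and $\chi$.
\end{proof}

\section{Discussions}
\label{sec:discussions}

Some complexity assumption is needed in Theorem~\ref{thm:main}. The proof of the entropic bound in~\cite[Lemma~4.1]{panda} builds a model in at most $N^{\ent(P)}$ rounds, each of which finds a tuple that satisfies the body and is not yet covered. This is an $\mathsf{NP}$ search problem. If $\mathsf P=\mathsf{NP}$, every rule could therefore be evaluated in time polynomial in $N+N^{\ent(P)}$, with a degree independent of the rule. We do not know whether a worst-case assumption such as $\mathsf{FPT}\ne\mathsf W[1]$ can replace Hypothesis~\ref{hyp:lwe}. One step in that direction comes for free: the distinguisher never uses the distribution of $\mv G$, so it works for every matrix, with only the errors being random.

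Our results do not decide whether conjunctive queries can be answered in entropic-width time. Under Hypothesis~\ref{hyp:lwe}, they close the route proposed in~\cite{panda}, which goes through an optimal algorithm for all rules. The rules that come from tree decompositions are special. Under cardinality constraints, Marx's theorem~\cite{marx} bounds the submodular width by a polynomial in its entropic counterpart, as observed in~\cite[Sec.~7.2]{panda}. Theorem~\ref{thm:gap} shows that no such relation holds for rules in general.

Finally, our rules are very large, and both their arity and their number of targets grow with $c$. It would be interesting to know whether the entropic bound can be approached within a fixed polynomial when the number of targets is bounded.

\end{document}
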